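# How Many Elites? A Near-Tight Trade-off for Mutation-Based Search on Stochastic LeadingOnes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selection methods such as LUCIE treat individuals as bandit arms and decide adaptively which ones to re-evaluate. We ask how few evaluations any such method can use on the $N$-bit LeadingOnes problem. We assume additive Gaussian noise of standard deviation $1\le\sigma\le\mathrm{poly}(N)$, standard bit mutation at rate $1/N$, no crossover, and decisions that do not inspect genotypes. If at most $\mu$ individuals pass from one generation to the next, the optimal expected number of evaluations is

$$N^2+\sigma^2N^{1+1/(2^\mu-1)}$$

up to a factor $O(\log^5N)$, uniformly in $\mu$. The lower bound allows any number of offspring, any sampling rule and unlimited reuse of past evaluations. The upper bound has no logarithmic factor and is attained by a nested selection algorithm that knows $\sigma$. With one elite, no selection method in this model can therefore improve polynomially on plain resampling. A second elite lowers the noise term from $\sigma^2N^2$ to $\sigma^2N^{4/3}$, and a third lowers it to $\sigma^2N^{8/7}$.

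**KEYWORDS:** Evolutionary Algorithm, Stochastic Fitness, Elitism, Lower Bounds

## 1 INTRODUCTION

When fitness is noisy, an Evolutionary Algorithm (EA) can spend most of its budget deciding which individuals to keep. Lecarpentier, Templier, Rachelson and Wilson [11] proposed LUCIE to reduce this cost. It selects the $\mu$ elites of each generation with a bandit algorithm and lets survivors keep their samples. They show that (1+1) LUCIE solves stochastic LeadingOnes in $O(N^2)$ generations when its confidence parameter is of order $N^{-2}$. Under Gaussian noise of variance $\sigma^2\ge1$, a comparison at this confidence can be made with $O(\sigma^2\log N)$ evaluations. The guarantee thus corresponds to about $\sigma^2N^2$ evaluations.

A better method might sample more selectively, make more use of inherited samples, create more offspring, or keep more elites. The second option is the hardest to rule out. Evaluating an individual gives information about every mutation in its ancestry, so lower bounds for separate generations cannot simply be added up.

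In this work, we show that only the number of elites can give a polynomial gain on this problem. We consider all algorithms that use standard bit mutation at rate $1/N$, keep at most $\mu$ individuals between generations and, like LUCIE, see individuals only through noisy evaluations. For $1\le\sigma\le\mathrm{poly}(N)$, we determine their optimal runtime up to a factor $O(\log^5N)$ for every $\mu$. Table 1 lists the first cases. The main contribution is the lower bound.

| Elites $\mu$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Noise term of the optimal runtime | $\sigma^2N^2$ | $\sigma^2N^{4/3}$ | $\sigma^2N^{8/7}$ | $\sigma^2N^{16/15}$ |
| Largest $\sigma^2$ allowing runtime $O(N^2)$ | $1$ | $N^{2/3}$ | $N^{6/7}$ | $N^{14/15}$ |

**Table 1: The trade-off on LeadingOnes, up to polylogarithmic factors.**

Section 2 reviews related work. Section 3 defines the class of algorithms and describes nested selection. Section 4 states the upper bound, the lower bound and their consequences, and Section 5 concludes. Complete proofs are in the Appendix.

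## 2 BACKGROUND & RELATED WORK

We first fix the problem. We then discuss resampling and populations as ways of handling noise, and finally bandits with limited memory.

### 2.1 Stochastic objective functions

For $x\in\{0,1\}^N$, the LeadingOnes value $f(x)$ is the length of the longest all-ones prefix of $x$. We use posterior Gaussian noise: an evaluation of $x$ returns $f(x)+\sigma G$, where $G$ is a fresh standard normal variable. *Mutation* flips each bit independently with probability $1/N$.

Without noise, every unary unbiased black-box algorithm needs $\Omega(N^2)$ expected evaluations on LeadingOnes [13]. The (1+1) elitist black-box complexity of the generalized problem is also $\Theta(N^2)$ [6]. The (1+1) EA attains this order [7], so without noise extra elites bring no asymptotic gain to a mutation-only algorithm.

### 2.2 EAs for stochastic problems

**Resampling.** The (1+1) EA keeps its quadratic runtime when $\sigma^2\le1/(12eN^2)$ [8]. For large variance it needs exponential time, and resampling restores polynomial time [17]. Its sensitivity to prior noise is determined in [20]. The general reduction of [1] multiplies a polynomial noiseless runtime by $O(\sigma^2\log N)$, which gives $O(\sigma^2N^2\log N)$ evaluations here. This bound and Theorem 4.4 of [11] are the closest earlier upper bounds.

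**Populations.** Populations improve the robustness of several specific EAs [2, 8]. Non-elitist populations handle Gaussian noise in time polynomial in $\sigma$ and $N$ [5, 12]. There are also noise models in which populations succeed and fixed-size resampling fails [16]. In an abstract progress model, the experiments of [14] indicate that the best parent population size grows with the noise. These works analyze particular algorithms. We know of no earlier lower bound for noisy LeadingOnes that depends on $\mu$ and covers all sampling and selection rules.

### 2.3 Best arm identification with limited memory

LUCIE builds on the LUCB algorithm [10]. Since discarded individuals cannot be recovered, elitism also resembles best arm identification in a stream. There, if the gap is known, storing one arm besides the arriving one already gives the optimal worst-case sample complexity [3]. Our results show that memory matters much more when new arms are mutations of stored ones.

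We use several known ideas. Running a search in isolation before judging its outcome is the principle of nested evolution strategies [18]. Cheap partial checks are combined with several levels of checkpoints in fault-tolerant computing [4]. Our lower bound uses likelihood ratios as in bandit lower bounds [15], and the uniformity of the unreached bits of LeadingOnes [7]. Its induction on stored individuals is in the spirit of register lower bounds for trees [19].

## 3 THE NESTED SELECTION ALGORITHM

We first define the algorithms covered by the lower bound, and then the one that attains it. Throughout,

$$\alpha_k\stackrel{\text{def}}{=}\frac1{2^k-1}.$$

### 3.1 Algorithms with $\mu$ elites

**Definition 3.1.** A *$\mu$-elite algorithm* maintains a pool of individuals, initially empty, of which at most $\mu$ are marked as elites. Each step $t=1,2,\dots$ has three parts.

1. **Selection (optional).** Choose at most $\mu$ members of the pool as the new elites and delete all other members.
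2. **Birth (optional).** Add one non-elite individual to the pool. It is either a uniformly random string, called a *founder*, or a mutation of a chosen elite.
3. **Evaluation.** Evaluate one member of the pool. If there was a birth in this step, evaluate the newborn.

Every decision is a function of the previously observed values and of private randomness. The *runtime* $T$ is the first step in which $1^N$ is evaluated.

A generation is the period between two selections, and it may contain any number of births and evaluations. The algorithm may remember all observations and the whole genealogy. Its elites need not be the individuals it believes to be best.

The definition covers mutation-only $(\mu+\lambda)$ and $(\mu,\lambda)$ EAs with any resampling strategy. It covers LUCIE with any confidence bounds and stopping rule, provided that offspring are mutations of the $\mu$ survivors. It excludes crossover and surrogate models that read genotypes.

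### 3.2 Algorithm outline

The following informal calculation motivates the algorithm. Detecting a fitness loss larger than $\theta$ costs about $\sigma^2/\theta^2$ evaluations. A smaller loss requires flipping one of only $\theta$ bits, so it occurs about once in $N/\theta$ mutations.

With two elites, we can therefore check each mutation at tolerance $\theta$, and compare precisely with a stored ancestor only once every $N/\theta$ mutations. Then $N$ mutations cost about $\sigma^2(N/\theta^2+\theta)$ evaluations, which is of order $\sigma^2N^{1/3}$ for $\theta=N^{1/3}$. Each further elite allows one more level of checking.

**Algorithm 1: Nested selection**

```
x ← uniformly random string
repeat forever: x ← Step(0, x)

Step(i, x):
    if i = m: return a mutation of x
    y ← x
    repeat R_i / R_{i+1} times: y ← Step(i+1, y)
    take s_i fresh evaluations of x and s_i of y
    if mean(y) ≥ mean(x) − θ_i: return y, else return x
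```

**Levels.** Let $\kappa=N^{\alpha_\mu}$ and

$$\rho_i=N\kappa^{1-2^{i+1}}16^{-(i+1)}\qquad(i\ge0).$$

Let $m$ be the least positive integer with $\rho_{m-1}<2$. Since $\rho_{\mu-1}=16^{-\mu}$, we have $m\le\mu$. For $0\le i\le m$, let $R_i$ be the largest power of two not exceeding $\max\{1,\rho_i\}$. Then $R_{m-1}=R_m=1$, and a call at level $i$ performs exactly $R_i$ mutations.

**Sampling strategy.** The tolerances and sample sizes are

$$\theta_0=\frac12,\qquad\theta_i=\frac{N}{2^{i+4}R_{i-1}}\quad(1\le i<m),\qquad s_i=\left\lceil\frac{2^{i+4}\sigma^2}{\theta_i^2}\right\rceil.\tag{1}$$

Each individual is also evaluated once at birth.

**Memory.** Before each mutation, we select as elites the arguments of the active calls at levels $0,\dots,m-1$. The parent is the last of these. Until the next mutation, only these individuals and the new offspring are used. Algorithm 1 is thus a $\mu$-elite algorithm with one offspring per generation.

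## 4 THEORETICAL ANALYSIS

Theorem 4.1 bounds the runtime of nested selection. Theorem 4.2 shows that no $\mu$-elite algorithm has a better exponent. Corollary 4.3 combines the two.

### 4.1 Sample Complexity of Nested Selection

**Theorem 4.1 (Upper bound).** *For all $N\ge2$, $\mu\ge1$ and $\sigma>0$, Algorithm 1 satisfies*

$$\mathbb E[T]=O\!\left(N^2+\sigma^2N^{1+\alpha_\mu}\right),$$

*with an absolute implied constant.*

Unlike LUCIE, nested selection does not certify each generation. It sometimes keeps a worse offspring or loses an improvement. The stored ancestors limit the effect of these errors.

### 4.2 A Lower Bound for All Selection Methods

**Theorem 4.2 (Lower bound).** *There are absolute constants $c>0$ and $N_0$ such that the following holds for all $N\ge N_0$, $\mu\ge1$ and $1\le\sigma\le2^{\sqrt N}$. Every $\mu$-elite algorithm satisfies, with probability at least $1-1/N$,*

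$$T\ge\frac{c\,\sigma^2N^{1+\alpha_\mu}}{\ln^5(\sigma N)}.$$

We outline the proof, ignoring logarithms. Consider a window of $D$ bits just below the best fitness reached. The algorithm knows almost nothing about the effect of a mutation on this window until it has spent about $\sigma^2/D^2$ evaluations on descendants of the mutant.

Along a line of $N/D$ mutations, the algorithm must keep a constant fraction of them reversible until it has this information. Otherwise zeros accumulate in the window. Keeping a mutation reversible takes an elite that does not descend from it, which leaves one elite fewer for its descendants. Induction over larger windows shows that those descendants cannot get far cheaply. Each evaluation therefore helps to check only a limited number of mutations on average. Counting them gives the recursion $1/\alpha_k=2/\alpha_{k-1}+1$.

### 4.3 Optimal Runtime and Number of Elites

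Let $T^*_\mu$ be the infimum of $\mathbb E[T]$ over all $\mu$-elite algorithms.

**Corollary 4.3 (Trade-off).** *Fix $C\ge1$. For $1\le\sigma\le N^C$, uniformly in $\mu$,*

$$\Omega\!\left(N^2+\frac{\sigma^2N^{1+\alpha_\mu}}{\log^5N}\right)\le T^*_\mu\le O\!\left(N^2+\sigma^2N^{1+\alpha_\mu}\right).$$

*If $\sigma^2=N$, then $\lceil\log_2(1+\log_2N)\rceil$ elites suffice for $T^*_\mu=O(N^2)$, and $(1-o(1))\log_2\log_2N$ elites are necessary.*

The case $\mu=1$ is the one analyzed for LeadingOnes in [11]. There, no change of confidence bounds, sampling order, sample reuse or offspring number brings the cost below order $\sigma^2N^2/\log^5N$. For $\sigma^2=N$ and each fixed $\mu$, Algorithm 1 with $\mu+1$ elites and one offspring is polynomially faster than every $\mu$-elite algorithm, however many offspring the latter creates.

## 5 CONCLUSION

We determined, up to polylogarithmic factors, the best runtime that sampling and selection can achieve on LeadingOnes with standard bit mutation and Gaussian noise with $1\le\sigma\le\mathrm{poly}(N)$. The exponent of the noise term is $1+1/(2^\mu-1)$. The algorithm that attains it uses its elites as ancestors verified to different accuracies.

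A factor $O(\log^5N)$ remains between the bounds, and we have not optimized constants or run experiments. The results do not cover other mutation operators, crossover, or rules that read genotypes.

## APPENDIX

## A PROOF OF THEOREM 4.1

We have $\rho_{i+1}\le\rho_i/16$ and $\rho_i\le N16^{-(i+1)}$. Hence $R_0>\dots>R_{m-1}=1$ are distinct powers of two. Also $R_i\ge\rho_i/2$ for all $i$, and $R_i\le\rho_i$ for $i\le m-2$. By (1), $\theta_i\ge2^{3i-4}$ for $1\le i<m$, so every tolerance is at least $1/2$.

At level $i<m$, the error in the difference of the two sample means is centered Gaussian with variance $2\sigma^2/s_i\le\theta_i^2/2^{i+3}$. For $u\ge0$, it exceeds $u$ in a given direction with probability at most

$$\exp(-2^{i+2}u^2/\theta_i^2).\tag{2}$$

**Probability of a change.** Consider $\mathrm{Step}(i,x)$ with $i<m$. For its final candidate $y$ to have fitness $f(x)-\Delta$ with $\Delta\ge1$, one of the $R_i$ mutations must flip bit $f(x)-\Delta+1$. By (2), the call loses exactly $\Delta$ with probability at most

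$$\frac{R_i}N\exp\!\left(-4\max\{0,\Delta-\theta_i\}^2/\theta_i^2\right).\tag{3}$$

Comparison with an integral shows that the exponential factors sum over $\Delta\ge1$ to at most $\theta_i(1+\sqrt\pi/4)\le2\theta_i$. An improvement requires flipping bit $f(x)+1$, so it has probability at most $R_i/N$. For every $x$, the call therefore changes the fitness with probability at most $4\theta_iR_i/N$.

**Probability of an improvement.** Let $p_i$ be the minimum, over non-optimal $x$, of the probability that $\mathrm{Step}(i,x)$ improves the fitness. Then $p_m\ge1/(eN)$.

A call at level $i\le m-2$ makes $r=R_i/R_{i+1}$ subcalls. Given the past, each changes the fitness with probability at most $4\theta_{i+1}R_{i+1}/N=2^{-i-3}/r$. So with probability at least $rp_{i+1}(1-2^{-i-3})$, one subcall improves the fitness and the others leave it unchanged. This bound also holds for $i=m-1$, where $r=1$.

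By (2), an improved candidate is rejected with probability at most $e^{-2^{i+2}}$. Therefore

$$p_0\ge\frac{R_0}{eN}\prod_{i\ge0}(1-2^{-i-3})(1-e^{-2^{i+2}})\ge\frac{R_0}{eN}(1-0.25-0.02)\ge\frac{R_0}{4N}.$$

**Drift.** By (3), the expected loss in a call at level $0$ is at most

$$\frac{R_0}N\sum_{\Delta\ge1}\Delta e^{-16(\Delta-1/2)^2}\le\frac{R_0}{50N}.$$

Each such call on a non-optimal $x$ thus decreases $N-f(x)$ by at least $R_0/(5N)$ in expectation. The additive drift theorem [9] states that a process in $[0,N]$ with expected decrease at least $\gamma>0$ in each step before reaching $0$ reaches $0$ in expected time at most $N/\gamma$. Hence at most $5N^2/R_0$ calls at level $0$ are needed in expectation.

**Cost.** One call at level $0$ uses $R_0(1+2\sum_{i<m}s_i/R_i)$ evaluations. For $1\le i<m$, the identity $\rho_{i-1}^2/\rho_i=16^{1-i}N\kappa$ gives

$$\frac{2^{i+4}}{\theta_i^2R_i}=\frac{2^{3i+12}R_{i-1}^2}{N^2R_i}\le\frac{2^{3i+13}\rho_{i-1}^2}{N^2\rho_i}=\frac{2^{17-i}\kappa}N.$$

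For $i=0$, the left side is $64/R_0\le2^{11}\kappa/N$. The ceilings in (1) contribute at most $\sum_{i<m}1/R_i\le2$. One call thus costs $O(R_0(1+\sigma^2\kappa/N))$, and $\mathbb E[T]=O(N^2+\sigma^2N\kappa)$. ∎

## B PROOF OF THEOREM 4.2

### B.1 Notation and genealogy

Set

$$M=\lceil\sigma^2N^2\rceil,\qquad K=\lceil6000\ln M\rceil.$$

Since $K=O(\sqrt N)$, we may assume $K\le N/8$. If $T>M$, the claimed bound holds, so only the first $M$ steps matter. They create at most $M$ individuals, and $\alpha_\mu$ decreases with $\mu$. We may therefore assume $\mu\le M$.

We condition on the private randomness, which makes the algorithm deterministic. For each step $t$, draw independently a uniform string $X_t$, a mutation mask $\Xi_t$ and a standard normal variable $G_t$. They supply the founder, the flipped bits and the noise of that step when needed. Let $Y_t$ be the observed value.

Let $T_a$ be the first step in which an individual of fitness at least $a$ is born. The *run capped at $a$* uses the same random variables, but evaluates $\min\{f,a\}$ in place of $f$. It agrees with the true run through step $T_a$, except possibly for the value observed in that step.

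Every individual counts as its own ancestor and descendant. Write $b(v)$ for the birth step of $v$. The elites of a step are those present after its selection part. Let $n_t(v)$ be the largest number of descendants of $v$ that were elites together in any one of the steps $1,\dots,t$.

A *line* of length $\ell\ge1$ is a sequence $P=(v_0,\dots,v_\ell)$ in which each individual is a child of the previous one. Its *span* is the set of steps $\{b(v_1),\dots,b(v_\ell)\}$, and its *duration* is the size of the span. Its *width* is $n_{b(v_\ell)}(v_0)$.

**Lemma B.1.** *Let $P$ be a line of width at most $k$, where $k\ge1$.*

*(a) In every step of its span, one of $v_0,\dots,v_{\ell-1}$ is an elite.*

*(b) If $v$ descends from $v_1$ and $n_{b(v_\ell)}(v)\ge k$, then $v\in\{v_1,\dots,v_\ell\}$.*

*Proof.* (a) For $t$ in the span, take the largest $i$ with $b(v_i)\le t$, so $i\ge1$. Then $v_i$ is in the pool, because it is newborn or will have a child later. If it is an elite, it is not newborn, so $i<\ell$. Otherwise there has been no selection since its birth, and $v_{i-1}$ is still an elite.

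(b) In some step of the span, at least $k$ elites descend from $v$. By the width bound, these are all the elites that descend from $v_0$. They include the elite given by (a). Thus $v$ is a descendant of $v_1$ and an ancestor of a member of $P$. ∎

A *scale* is a pair of integers $(a,D)$ with $N/2\le a\le N$ and $K\le D\le N/4$. For a given scale, define

$$W=\{a-2D+1,\dots,a-D\},\qquad L=\frac{KN}D,\qquad\beta_D=\frac{\sigma^2}{32KD^2}.$$

An individual is *visible* if its fitness is at least $a-2D$. Visibility does not depend on the bits in the window $W$. Let $w_t(v)$ be the number of steps up to and including $t$ in which a visible descendant of $v$ is evaluated.

A line $P$ is *$(a,D)$-successful* if

- $b(v_\ell)\le\min\{T_a,M\}$ and $f(v_\ell)\ge a-D$, and
- either $\ell\ge L$, or $v_0$ has at least $K/4$ zeros in $W$.

A descendant $v$ of $v_1$ is *$k$-contested* for $P$ at this scale if some step $t<b(v_\ell)$ satisfies

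$$w_t(v)>\beta_D\quad\text{and}\quad n_t(v)<k.\tag{4}$$

Such an individual need not lie on $P$.

### B.2 Rarely evaluated mutations remain almost random

Fix a scale and work in the run capped at $a$. Let $\xi_s$ be the restriction of $\Xi_s$ to $W$, and let $\nu$ be its law.

For $s\le t\le M$, let $\mathcal G_{s,t}$ be the $\sigma$-field generated by all $X_r$, all mask bits other than $\xi_s$, and $Y_1,\dots,Y_{t-1}$. It determines all decisions in steps $1,\dots,t$. It also determines which of the individuals born in these steps are visible.

**Lemma B.2.** *Let $B\in\mathcal G_{s,t}$ be an event on which an individual $v$ is born by mutation in step $s$ and $w_{t-1}(v)\le\beta_D$. Let $g:\{0,1\}^W\to[0,1]$ be a $\mathcal G_{s,t}$-measurable random function, and put $\bar g=\sum_\xi\nu(\xi)g(\xi)$. Then*

$$\tfrac12\mathbb E[\mathbf 1_B\bar g]-2e^{-K}\le\mathbb E[\mathbf 1_Bg(\xi_s)]\le2\mathbb E[\mathbf 1_B\bar g]+2e^{-K}.$$

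*Proof.* Let $\phi_r(\xi)$ be the capped fitness that the individual evaluated in step $r$ would have if $\xi_s$ were replaced by $\xi$, with the genealogy held fixed. Define

$$\Lambda(\xi)=\prod_{r<t}\exp\!\left(-\frac{(Y_r-\phi_r(\xi))^2}{2\sigma^2}\right).$$

Draw $\xi'\sim\nu$ independently of everything else. Decisions are functions of earlier observations. By Bayes' rule, the conditional probability of $(\xi_s,\xi')=(u,u')$ given $\mathcal G_{s,t}$ is therefore proportional to $\nu(u)\nu(u')\Lambda(u)$.

Call $(u,u')$ *balanced* if $\Lambda(u')/\Lambda(u)\in[1/2,2]$. This relation is symmetric, and swapping a balanced pair changes its conditional probability by a factor of at most $2$. Hence, restricted to the event that $B$ holds and $(\xi_s,\xi')$ is balanced, the expectations of $g(\xi_s)$ and $g(\xi')$ are within a factor $2$. Since $\mathbb E[\mathbf 1_Bg(\xi')]=\mathbb E[\mathbf 1_B\bar g]$, it remains to show that

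$$\mathbb P\big(B\text{ holds and }(\xi_s,\xi')\text{ is not balanced}\big)\le2e^{-K}.$$

Put $\delta_r=(\phi_r(\xi')-\phi_r(\xi_s))/\sigma$, $S=\sum_{r<t}\delta_rG_r$ and $V=\sum_{r<t}\delta_r^2$. Then

$$\ln\frac{\Lambda(\xi')}{\Lambda(\xi_s)}=S-\frac V2.$$

Each $\delta_r$ is determined by the founder strings, the masks, $\xi'$ and $G_1,\dots,G_{r-1}$. Hence $\mathbb E\exp(\gamma S-\gamma^2V/2)=1$ for every real $\gamma$.

We have $\delta_r=0$ unless step $r$ evaluates a visible descendant of $v$. In that case both capped values lie in $[a-2D,a]$. On $B$, this gives $V\le4D^2\beta_D/\sigma^2=1/(8K)$. Markov's inequality with $\gamma=\pm4K$ yields $\mathbb P(B,\ |S|\ge1/2)\le2e^{-K}$. On the rest of $B$, we have $|S-V/2|\le9/16<\ln2$, so the pair is balanced. ∎

### B.3 Success requires many contested individuals

**Lemma B.3.** *With probability at least $1-1/(2N)$, the following holds for all scales $(a,D)$ and all $1\le k\le\mu$. Every $(a,D)$-successful line of width at most $k$ has more than $L/800$ individuals that are $k$-contested.*

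*Proof.* Fix $a,D,k$ and steps $t_0\le t_1\le M$. We bound the probability of a violating line with span $\{t_0,\dots,t_1\}$. This event is the same in the true run and in the run capped at $a$, so we use the latter.

**Two lists.** We build two lists of individuals, $\mathcal C$ and $\mathcal U$. If step $t_0$ has no mutation, both are empty and we put $x=0^W$. Otherwise, let $v_1$ be the individual born in step $t_0$, and let $x$ be the restriction of its parent to $W$.

- In each step $t$ with $t_0\le t<t_1$, take in order of birth the descendants $v$ of $v_1$ with $w_{t-1}(v)\le\beta_D<w_t(v)$. Append $v$ to $\mathcal C$ if $n_t(v)<k$, and to $\mathcal U$ otherwise.
- In step $t_1$, if a descendant $y$ of $v_1$ is born, take in order of birth the unlisted individuals on the path from $v_1$ to $y$, endpoints included. Append them to $\mathcal U$.

No individual is listed twice. Every individual $v$ appended in step $t$ has $w_{t-1}(v)\le\beta_D$. The lists through step $t$ depend only on decisions and visibility through step $t$, so they are $\mathcal G_{s,t}$-measurable for every $s\le t$.

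For either list, let $\zeta_1,\zeta_2,\dots$ be the restrictions to $W$ of the masks that created its entries. Continue the sequence with independent samples from $\nu$ after the list ends. For a function $H=H(x,\zeta_1,\dots,\zeta_i)\in[0,1]$, let $\bar H$ be its $\nu$-average over the last argument. We claim that

$$\tfrac12\mathbb E\bar H-\eta\le\mathbb EH\le2\mathbb E\bar H+\eta,\qquad\eta=2M^2e^{-K}.\tag{5}$$

To see this, split according to the step $s$ in which the $i$-th entry is born and the step $t$ in which it is appended. Each of these at most $M^2$ events belongs to its $\mathcal G_{s,t}$. On that event, $\mathcal G_{s,t}$ also determines $x,\zeta_1,\dots,\zeta_{i-1}$, so Lemma B.2 applies. On the event that the list has fewer than $i$ entries, $H$ and $\bar H$ have the same expectation. Summing gives (5).

Put $z=K/100$ and $q=\lfloor L/800\rfloor\le M$.

**The first entries of $\mathcal C$ flip few bits.** For the list $\mathcal C$, let $F_i$ be the total number of ones in $\zeta_1,\dots,\zeta_i$, and let $\varphi_i=\min\{1,2^{F_i-z}\}$. For $H=\varphi_i-\varphi_{i-1}$, we have

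$$\bar H\le\varphi_{i-1}\big((1+1/N)^D-1\big)\le\frac{2D}N\varphi_{i-1}.$$

By (5), $\mathbb E\varphi_i\le(1+4D/N)\mathbb E\varphi_{i-1}+\eta$. Since $4qD/N\le K/200$,

$$\mathbb P(F_q\ge z)\le\mathbb E\varphi_q\le e^{K/200}\big(2^{-K/100}+M\eta\big)=O(M^3e^{-K/600}).\tag{6}$$

**The entries of $\mathcal U$ leave many zeros.** For the list $\mathcal U$, let $Z_i$ be the number of zeros in $x\oplus\zeta_1\oplus\dots\oplus\zeta_i$. Let $J$ be either the constant $1$ or the indicator of $Z_0\ge K/4$. Put $\psi_i=J2^{-Z_i}$, and write $Z=Z_{i-1}$.

The positive part of $\psi_i-\psi_{i-1}$ has $\nu$-average at most

$$\psi_{i-1}\big((1+1/N)^Z-1\big)\le\frac{2Z}N\psi_{i-1}.$$

Flipping a single one and nothing else halves $\psi_{i-1}$. As $D\le N/4$, the negative part has $\nu$-average at least

$$\frac{\psi_{i-1}}2\cdot\frac{D-Z}N\Big(1-\frac1N\Big)^{D-1}\ge\frac{3(D-Z)}{8N}\psi_{i-1}.$$

Applying (5) to both parts gives

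$$\mathbb E[\psi_i-\psi_{i-1}]\le\mathbb E\Big[\psi_{i-1}\frac{67Z-3D}{16N}\Big]+2\eta.$$

If $Z\le D/67$, the fraction is at most $-D/(8N)$. Otherwise it is at most $4D/N$, and $\psi_{i-1}\le2^{-K/67}$. Thus

$$\mathbb E\psi_i\le\Big(1-\frac D{8N}\Big)\mathbb E\psi_{i-1}+\frac{33D}{8N}2^{-K/67}+2\eta.$$

For $0\le i\le M$, it follows that

$$\mathbb E\psi_i\le e^{-iD/(8N)}\mathbb E\psi_0+33\cdot2^{-K/67}+2M\eta.$$

If $J$ is constant and $i\ge L/2$, the first term is at most $e^{-K/16}$. If $J$ is the indicator, it is at most $2^{-K/4}$ for every $i$. We apply Markov's inequality, which costs a factor $2^z$, and sum over $i$ and both choices of $J$:

$$\mathbb P\Big(\exists\, i\le M:\ Z_i\le z\text{ and }\big(i\ge L/2\text{ or }Z_0\ge K/4\big)\Big)=O(M^4e^{-K/600}).\tag{7}$$

**Conclusion.** Suppose that $P$ is a violating line with the fixed span. Then $\mathcal C$ consists of its $k$-contested individuals, so $|\mathcal C|\le q$. By Lemma B.1(b) and the rule for step $t_1$, all entries of $\mathcal U$ are among $v_1,\dots,v_\ell$. Conversely, each of $v_1,\dots,v_\ell$ is in one of the lists.

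The restriction of $v_\ell$ to $W$ is therefore obtained from $x$ by applying all masks of $\mathcal U$ and some masks of $\mathcal C$. This restriction is all ones, so $Z_p\le F_q$ for $p=|\mathcal U|\le M$. Since $P$ is successful, either $p\ge L-q\ge L/2$ or $Z_0\ge K/4$. Hence one of the events in (6) and (7) occurs.

There are at most $M^5$ choices of $(a,D,k,t_0,t_1)$. The total failure probability is $O(M^9e^{-K/600})=O(1/M)$, which is at most $1/(2N)$ for large $N$. ∎

### B.4 Induction on the number of elites

The next lemma is deterministic. Put $A=(10^4\mu)^2$.

**Lemma B.4.** *Suppose that the conclusion of Lemma B.3 holds. For all scales $(a,D)$ and all $1\le k\le\mu$, every $(a,D)$-successful line of width at most $k$ has duration at least*

$$\beta_D\max\Big\{1,\frac{(N/D)^{\alpha_k}}A\Big\}.$$

*Proof.* We use induction on $k$, for all scales at once. Let $P$ be such a line, let $d$ be its duration, and write $\beta=\beta_D$. There are more than $L/800$ contested individuals. For each of them, all evaluations counted in (4) take place in the span of $P$. In particular, $d>\beta$.

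**Base case.** If $k=1$, a contested individual has not been an elite by the step $t$ in (4). It then has no children, so it has itself been evaluated more than $\beta$ times. Hence $d>\beta L/800\ge\beta(N/D)/A$.

**Induction step.** Let $k\ge2$ and $\tau=(N/D)^{\alpha_k}$. Suppose for a contradiction that

$$d<\beta\tau/A.\tag{8}$$

Since $d>\beta$, we have $\tau>A$. Let $j$ be the largest integer with $2^j\le\tau/\sqrt A$. Then $j\ge1$ and $2^jD\le N/\sqrt A\le N/4$. Thus $(a,2^iD)$ is a scale for each $1\le i\le j$.

For each contested $v$, fix a step $t$ satisfying (4). Among the visible descendants of $v$ evaluated by step $t$, choose one at the largest genealogical distance from $v$. Let $h(v)$ be this distance and $P_v$ the path from $v$ to that descendant.

Suppose that $h(v)\ge L/2^i$ for some $1\le i\le j$. Then $P_v$ is a line of width at most $k-1$, and its span lies in that of $P$. Its length is at least $KN/(2^iD)$, and its last member has fitness at least $a-2D\ge a-2^iD$. It is therefore $(a,2^iD)$-successful.

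We apply the induction hypothesis and the identity $\alpha_{k-1}=\alpha_k(2+\alpha_{k-1})$. The duration of $P_v$ is at least

$$\frac\beta{4^iA}\Big(\frac N{2^iD}\Big)^{\alpha_{k-1}}=\frac\beta A\Big(\frac\tau{2^i}\Big)^{2+\alpha_{k-1}}\ge\frac{\beta\tau^2}{4^iA}\ge4^{j-i}\beta.\tag{9}$$

For $i=1$, the bound $\beta\tau^2/(4A)$ exceeds $d$ by (8), which is impossible. So every contested $v$ has $h(v)<L/2$. We now count contested individuals according to $h(v)$.

*Large distances.* For $2\le i\le j$, let $c_i$ be the number with $L/2^i\le h(v)<L/2^{i-1}$. Count the pairs consisting of such a $v$ and a step in the span of $P_v$. By (9), there are at least $c_i4^{j-i}\beta$ pairs.

By Lemma B.1(a), in each such step $v$ is an ancestor of an elite, at distance at most $h(v)-1$. There are at most $\mu$ elites, and each has at most $L/2^{i-1}$ ancestors in this range of distances. So there are at most $d\mu L/2^{i-1}$ pairs. It follows that

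$$\sum_{i=2}^jc_i\le\frac{2\mu dL}{4^j\beta}\sum_{i=2}^j2^i\le\frac{4\mu dL}{2^j\beta}.$$

*Small distances.* Each remaining contested $v$ has $h(v)<L/2^j$. During the span of $P$, more than $\beta$ evaluations are made on its descendants at distance less than $L/2^j$. Since $L/2^j\ge1$, a single evaluation is counted in this way by at most $2L/2^j$ ancestors. There are thus at most $2dL/(2^j\beta)$ remaining individuals.

By (8) and $2^j>\tau/(2\sqrt A)$, the total number of contested individuals is at most

$$\frac{6\mu dL}{2^j\beta}<\frac{12\mu L}{\sqrt A}<\frac L{800}.$$

This contradicts the conclusion of Lemma B.3. ∎

### B.5 Summing over fitness levels

Take $D=K$, and let $a$ range over the multiples of $K$ in $[N/2,N]$. There are at least $N/(4K)$ of them. The window for $a$ is $W=\{a-2K+1,\dots,a-K\}$.

Call an individual born in the first $M$ steps *initial for $a$* if it is a founder or is born by step $T_{a-2K}$. In the run capped at $a-2K$, all decisions are independent of the founder bits and mask bits in $W$. Every individual of that run is therefore uniform on $W$. That run has the same births as the true run through step $T_{a-2K}$. Each $X_t$ is also uniform on $W$.

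By Hoeffding's inequality, a uniform string of length $K$ has fewer than $K/4$ zeros with probability at most $e^{-K/8}$. So except with probability $2NMe^{-K/8}\le1/(2N)$, for every $a$, all individuals initial for $a$ have at least $K/4$ zeros in its window.

Assume this event and the conclusion of Lemma B.3. Together they have probability at least $1-1/N$. Assume also that $T\le M$.

For each $a$, the individual born in step $T_{a-K}$ is all ones on $W$, so it is not initial. Follow its ancestry back to the nearest initial individual, which exists because founders are initial. This gives an $(a,K)$-successful line of width at most $\mu$ whose span lies in $(T_{a-2K},T_{a-K}]$. These intervals are disjoint for different $a$. By Lemma B.4,

$$T\ge\frac{\sigma^2N}{128K^4}\max\Big\{1,\frac{(N/K)^{\alpha_\mu}}{10^8\mu^2}\Big\}.$$

The maximum is $\Omega(N^{\alpha_\mu}/K)$, with an absolute constant:

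- If $\mu=1$, this is immediate.
- If $2^\mu-1\ge\log_2N$, then $N^{\alpha_\mu}\le2$.
- Otherwise, $K^{\alpha_\mu}\le K^{1/3}$ and $\mu^2=O((\log\log N)^2)=O(K^{2/3})$.

Since $K=O(\ln(\sigma N))$, the theorem follows. ∎

## C PROOF OF COROLLARY 4.3

The upper bound is Theorem 4.1. A $\mu$-elite algorithm can be simulated on noiseless LeadingOnes by a unary unbiased black-box algorithm that adds the noise itself. The bound of [13], stated in Section 2.1, therefore gives $T^*_\mu=\Omega(N^2)$. Theorem 4.2 gives the other term of the lower bound, since $\ln(\sigma N)=O(\log N)$.

Now let $\sigma^2=N$. If $\mu\ge\log_2(1+\log_2N)$, then $N^{\alpha_\mu}\le2$ and $T^*_\mu=O(N^2)$. Conversely, $T^*_\mu=O(N^2)$ forces $N^{\alpha_\mu}=O(\log^5N)$. Hence $2^\mu-1=\Omega(\log N/\log\log N)$, and $\mu\ge(1-o(1))\log_2\log_2N$. ∎
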